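# A short proof of the smooth perceptron theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The smooth perceptron algorithm of Soheili and Peña solves a system of $n$ homogeneous strict linear inequalities of thickness $\rho$. We derive its iteration bound $2\sqrt{\log(n)}/\rho-1$ from Taylor's theorem and one telescoping sum, with no use of entropy, duality or regret bounds. The original statement needs one correction: the smoothing parameter should start at $2$, as in later work, instead of $1$. We show separately that the theorem is false for the starting value $1$.

**Key words:** perceptron algorithm, log-sum-exp function, momentum

## 1 Introduction

Let $A=\begin{bmatrix}a_1&\cdots&a_n\end{bmatrix}$ be a matrix whose columns have Euclidean norm one. Perceptron algorithms look for a solution to

$$A^{\mathrm T}y>0. \tag{1}$$

Their running time is governed by the thickness of the cone of solutions,

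$$\rho(A):=\max_{\|y\|=1}\ \min_j\ a_j^{\mathrm T}y. \tag{2}$$

For Rosenblatt's algorithm [9], Block [3] and Novikoff [7] obtained the bound $1/\rho(A)^2$. Soheili and Peña [10] introduced a smooth version and stated the bound $2\sqrt{\log(n)}/\rho(A)-1$. This note gives a short proof of that bound, with the same constant (see Theorem 1).

The statement in [10] cannot be proved exactly as printed, because it starts the smoothing parameter at $\mu_0=1$. With that value the number of iterations is not even $\mathcal O(1/\rho(A))$ for a suitable fixed $n$ (see Theorem 2). We therefore take $\mu_0=2$ and change nothing else.

Several analyses are known. The one in [10] rests on Nesterov's excessive gap technique [6]. Ramdas and Peña [8] carried it out with $\mu_0=2$ and obtained the weaker bound $2\sqrt{2\log(n)}/\rho(A)$. Wang, Hanashiro, Guha and Abernethy [11] gave a simpler account for $\mu_0=4$. They identify the algorithm with a game between two online learners, bound the regret of each, and convert regret into an optimality gap. The work closest to ours is that of Ji, Srebro and Telgarsky [4], whose momentum method is a rescaled smooth perceptron with different step sizes (see [11]). They prove an estimate similar to our Lemma 2 by analyzing Nesterov's method on the dual problem. All of these arguments work on the simplex and rely on the strong convexity of the entropy, that is, on Pinsker's inequality.

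Our observation is that the simplex can be left out. The algorithm uses its weight vectors $x$ only through the points $Ax$, and these are averages of negative gradients of one fixed function. The textbook inequality for smooth convex functions [5, Theorem 2.1.5], applied to consecutive iterates, then telescopes after a square is expanded. This replaces the prox-function, the Bregman distance, Pinsker's inequality and the regret bounds. Telescoping a potential is a standard way to analyze accelerated methods; see [2].

Section 2 states the algorithm and the theorem. Section 3 rescales the iterates, and Section 4 contains the proof. Section 5 plays no part in that proof and only shows that a correction of $\mu_0$ is unavoidable.

## 2 Smooth perceptron algorithm

The following is in force throughout.

**Assumption 1** *The columns of $A\in\mathbb R^{m\times n}$ have norm one, and (1) is feasible.*

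For $\mu>0$ and $y\in\mathbb R^m$, let $x_\mu(y)\in\mathbb R^n$ be the probability vector whose $j$-th entry is proportional to $e^{-a_j^{\mathrm T}y/\mu}$. Let $\mathbf 1$ be the all-ones vector. The algorithm of [10], with $\mu_0$ left as a parameter, runs the following loop until $A^{\mathrm T}y_k>0$.

> **Smooth Perceptron Algorithm**
>
> $y_0:=A\mathbf 1/n$; $\ x_0:=x_{\mu_0}(y_0)$;
>
> for $k=0,1,2,\dots$
>
> $\qquad\theta_k:=\frac{2}{k+3}$;
>
> $\qquad y_{k+1}:=(1-\theta_k)(y_k+\theta_kAx_k)+\theta_k^2Ax_{\mu_k}(y_k)$;
>
> $\qquad\mu_{k+1}:=(1-\theta_k)\mu_k$;
>
> $\qquad x_{k+1}:=(1-\theta_k)x_k+\theta_kx_{\mu_{k+1}}(y_{k+1})$;
>
> end

**Theorem 1** *Let $\mu_0=2$. Then for every $k\ge0$,*

$$\min_j\ a_j^{\mathrm T}y_k\ \ge\ \rho(A)^2-\frac{4\log(n)}{(k+1)(k+2)}.$$

*In particular, the algorithm has terminated as soon as*

$$k\ \ge\ \frac{2\sqrt{\log(n)}}{\rho(A)}-1.$$

As in the proof in [10], the iteration count is this number rounded up to a nonnegative integer.

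## 3 Smooth perceptron as a momentum algorithm

Write $\rho=\rho(A)$ and let $K$ be the convex hull of $a_1,\dots,a_n$. Taking the inner product with a maximizer in (2) shows that

$$\|z\|\ge\rho\quad\text{for all }z\in K. \tag{3}$$

Define

$$f(w):=\log\sum_{j=1}^n e^{-a_j^{\mathrm T}w},\qquad g(w):=-\nabla f(w)=Ax_1(w)\in K.$$

For $t=k+1\ge1$ put

$$\lambda_t:=\frac1{\mu_k}=\frac{t(t+1)}{2\mu_0},\qquad w_t:=\frac{y_k}{\mu_k},\qquad z_t:=Ax_k\in K,\qquad g_t:=g(w_t)=Ax_{\mu_k}(y_k).$$

Also put $\lambda_0:=0$, $w_0:=0$ and $z_0:=g_0:=g(0)=A\mathbf 1/n$.

Fix $t\ge1$ and let $\theta=\frac2{t+1}$. Omit the index $t-1$ and write $+$ for the index $t$. The updates become

$$\lambda=(1-\theta)\lambda_+,\qquad w_+=w+\theta\lambda_+\big((1-\theta)z+\theta g\big),\qquad z_+=(1-\theta)z+\theta g_+. \tag{4}$$

The case $t=1$, where $\theta=1$, is the initialization. Thus the algorithm is a gradient method for $f$ with momentum $z$, started at the origin.

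## 4 Proof of the main theorem

We use two lemmas. The first is the standard inequality from [5], with its usual proof.

**Lemma 1** *Let $w,w_+\in\mathbb R^m$, $g=g(w)$ and $g_+=g(w_+)$. Then*

$$f(w)-f(w_+)\ \ge\ \langle g_+,w_+-w\rangle+\tfrac12\|g_+-g\|^2.$$

**Proof:** For a unit vector $h$, the number $h^{\mathrm T}\nabla^2f(\cdot)h$ is the variance of $a_j^{\mathrm T}h\in[-1,1]$ when $j$ has distribution $x_1(\cdot)$, so it lies in $[0,1]$. By Taylor's theorem, every $p\in\mathbb R^m$ satisfies

$$f(w_+)-\langle g_+,p-w_+\rangle\ \le\ f(p)\ \le\ f(w)-\langle g,p-w\rangle+\tfrac12\|p-w\|^2.$$

Take $p=w+g-g_+$. ∎

**Lemma 2** *If $\mu_0=2$, then $f(w_t)\le\log(n)-\lambda_t\rho^2$ for all $t$.*

**Proof of Theorem 1:** For every $j$ we have $a_j^{\mathrm T}w_t\ge-f(w_t)\ge\lambda_t\rho^2-\log(n)$. Take $t=k+1$ and divide by $\lambda_t=(k+1)(k+2)/4$. The resulting bound is positive when $(k+1)^2\rho^2\ge4\log(n)$. ∎

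**Proof of Lemma 2:** Since $\theta^2\lambda_+=\frac t{t+1}\le1$, Lemma 1 gives

$$\begin{aligned}
2f(w)-2f(w_+)&\ge2\langle g_+,w_+-w\rangle+\theta^2\lambda_+\|g_+-g\|^2\\
&=\lambda_+\big(2\theta(1-\theta)\langle g_+,z\rangle+\theta^2\|g_+\|^2+\theta^2\|g\|^2\big)\\
&=\lambda_+\|z_+\|^2-\lambda\|z\|^2+\theta\lambda_+\big((1-\theta)\|z\|^2+\theta\|g\|^2\big)\\
&\ge\lambda_+\|z_+\|^2-\lambda\|z\|^2+(\lambda_+-\lambda)\rho^2.
\end{aligned}$$

The second line substitutes $w_+-w$ from (4), which cancels the terms in $\langle g_+,g\rangle$. The third expands $\|z_+\|^2$, and the fourth uses (3). Summing over the first $t$ steps and using (3) once more, we get

$$2\log(n)-2f(w_t)\ \ge\ \lambda_t\|z_t\|^2+\lambda_t\rho^2\ \ge\ 2\lambda_t\rho^2.\qquad∎$$

## 5 The starting value $\mu_0=1$

The last display in the proof of [10, Lemma 2] requires $\theta_k^2/(1-\theta_k)\le\mu_k$, that is,

$$\frac4{(k+1)(k+3)}\le\frac{2\mu_0}{(k+1)(k+2)}.$$

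This holds for $\mu_0=2$ and fails for every $k$ when $\mu_0=1$. No other argument can close the gap.

**Theorem 2** *Let $\mu_0=1$. There is an $n$ such that, for every $R>0$, some $A\in\mathbb R^{5\times n}$ satisfies Assumption 1 and has no iterate $y_k$ with $k\le R/\rho(A)$ that solves (1).*

In the example, one coordinate swings slowly from side to side. A second coordinate is stable on one side and oscillates unstably on the other. The oscillation sets in late, a known effect called delayed bifurcation [1], and each onset adds energy to the swing. As a result, one group of violated constraints receives almost no weight.

**Proof:** For $\mu_0=1$, (4) reads

$$w_t-w_{t-1}=\frac2{t+1}\Big(\sum_{j<t}jg_j+tg_{t-1}\Big)\in tK. \tag{5}$$

*Step 1: the matrix.* Fix $\sigma\in(0,3^{-20})$ with $e^{\sigma/10}$ rational. Choose large integers $N$, $I$, $T_0$, in this order, and set

$$\tau_0=\sqrt{\log N},\qquad\varepsilon=\tau_0/T_0,\qquad T_*=100^IT_0,\qquad\delta=\varepsilon(\varepsilon T_*)^{-7/8}.$$

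Note that $\varepsilon T_*=100^I\tau_0$ does not depend on $T_0$. Constants in $\mathcal O(\cdot)$ and $\Omega(\cdot)$ are absolute. Terms $o(1)$ tend to zero as $N\to\infty$, uniformly in $I$, provided $T_0$ is large enough in terms of $N$ and $I$.

Take unit vectors $b,b'\in\mathbb R^2$ with $\langle b,b'\rangle=-\frac12$. The columns of types 0, 1 and 2 are

$$(\pm0.9,\ 0,\ \delta b',\ \pm r_0),\qquad(\pm0.9,\ -\varepsilon,\ \delta b,\ \pm r_1),\qquad(\pm0.8,\ \varepsilon,\ \delta b,\ \pm r_2),$$

with all choices of signs, where $r_i$ makes the norm one. A column with first entry $c$ is repeated in proportion to $Ne^{c\sigma}$, $N^2e^{c\sigma}$ or $e^{c\sigma}$, respectively. These numbers are rational, and $n$ depends only on $\sigma$ and $N$.

The unit vector $(0,0,b+b',0)$ shows that $\rho\ge\delta/2$. Hence $\rho T_*\ge(100^I\tau_0)^{1/8}/2>R$ for large $I$. It suffices to prove that none of $w_1,\dots,w_{T_*}$ solves (1). From now on $t\le T_*$.

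By symmetry, the last coordinate of $w_t$ stays zero. Write $w=(u+\sigma,\ (X-\log N)/\varepsilon,\ \omega,\ 0)$ and $s=\delta\langle b-b',\omega\rangle$. Up to a constant, $f(w)=F(u,X,s)-\delta\langle b,\omega\rangle$, where

$$F=\log\big(e^s\cosh(0.9u)+e^X\cosh(0.9u)+e^{-X}\cosh(0.8u)\big).$$

Let $q_0,q_1,q_2$ be the three summands divided by their sum. Then $F_X=q_1-q_2$ and

$$g=\big(-F_u,\ -\varepsilon F_X,\ \delta(q_0b'+(1-q_0)b),\ 0\big).$$

By (5), $|X_t-X_{t-1}|\le\varepsilon^2t$ and $|s_t-s_{t-1}|\le\frac32\delta^2t$. Therefore

$$|s_t|\le S_t:=\tfrac34\delta^2t(t+1)\le2(\varepsilon t)^{1/4}.$$

Since $X_0=\tau_0^2$, for $t\le T_0$ we get $X_t\ge\tau_0^2/3$ and $q_1=1-o(1)$.

Define $v_t:=-\frac{2\varepsilon}{t+1}\sum_{j\le t}jF_X(j)$, where $(j)$ denotes evaluation at $w_j$. Then $|v_t|\le\varepsilon t$ and

$$v_t-v_{t-1}=-\frac{v_t}t-2\varepsilon F_X(t),\qquad X_t-X_{t-1}=\varepsilon v_t+\mathcal O(\varepsilon^2). \tag{6}$$

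*Step 2: the oscillation.* The ratio $\kappa:=F_u/u\in(0,0.81]$ is the $q$-average of $c\tanh(cu)/u$ over $c=0.9,0.9,0.8$. Also, $F_{uu}$ is at least the $q$-average of $c^2/\cosh^2(cu)$. This gives the following bounds.

- If $|u|\le1$, then $\kappa\ge0.53$ and $F_{uu}\ge\frac13$.
- If $|u|\le0.1$, then $\kappa\ge0.63$. If in addition $q_2\le0.01$, then $\kappa\ge0.8$.
- If $q_2\ge0.99$, then $\kappa\le0.65$.
- If $u\ge0$, then $(2\kappa-1)u\le1.8\tanh(0.9u)-u<\frac13$.

Put $U_t=(-1)^tu_t$ and $V_t=(2\kappa_t-1)U_t$. Eliminating the sum between consecutive instances of (5) gives, for $t\ge1$,

$$\begin{aligned}(t+2)U_{t+1}&=\big((4t+2)\kappa_t-2t-3\big)U_t+\big(2t\kappa_{t-1}-t-1\big)U_{t-1}\\&=(2t+1)V_t+tV_{t-1}-2U_t-U_{t-1}.\end{aligned} \tag{7}$$

Here $U_0=-\sigma$, $U_1=(1-\kappa_0)\sigma$ and $U_2=(2\kappa_1-1)U_1$. For $t\le17$ we have $|U_t|\le3^t\sigma<0.1$, and hence $\kappa_t\ge0.8$. By induction,

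$$100^{-t}\sigma\le U_t\le1\qquad(t\ge1). \tag{8}$$

Indeed, for $t\ge2$ both coefficients in the first line of (7) are positive, and the first is at least $(t+2)/100$. This uses $\kappa\ge0.8$ for $t\le17$ and $\kappa\ge0.53$ afterwards. The upper bound follows from the second line and $V<\frac13$.

Now let $t\ge T_0$ and $W_t:=3U_t+U_{t-1}$. By (7), $U_{t+1}=2V_t+V_{t-1}+\mathcal O(W_t/t)$, so

$$W_{t+1}=(4\kappa_t-\tfrac53)\,3U_t+(6\kappa_{t-1}-3)U_{t-1}+\mathcal O(W_t/t).$$

Consequently, with conditions on $q_2$ imposed at both $t-1$ and $t$,

$$\frac{W_{t+1}}{W_t}\ \begin{cases}\in[\frac16,2]&\text{always},\\ \ge\frac34&\text{if }W_t\le0.1,\\ \ge\frac32&\text{if }W_t\le0.1\text{ and }q_2\le0.01,\\ \le0.95&\text{if }q_2\ge0.99.\end{cases} \tag{9}$$

*Step 3: the energy.* For $t\ge T_0$ and a large absolute constant $C$, define

$$Q_t=\tfrac14(U_t^2+2V_{t-1}^2+V_{t-2}^2),\qquad H_t=\tfrac14v_t^2+F(U_t,X_t,s_t)-Q_t+S_t+C.$$

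For $t>T_0$ put $D_t=U_t-U_{t-1}$, $\alpha=V_{t-1}-V_{t-2}$ and $\beta=V_{t-1}-V_{t-3}$. By (7), $D_t=\alpha+\beta+\mathcal O(1/t)$.

Move the arguments of $F$ from time $t-1$ to time $t$ in the order $U,s,X$. Since $F_{uu}\ge\frac13$, the first move changes $F$ by at least

$$\begin{aligned}\tfrac12(U_{t-1}+V_{t-1})D_t+\tfrac16D_t^2&=Q_t-Q_{t-1}+\tfrac14(\alpha^2+\beta^2-D_t^2)+\tfrac16D_t^2+\mathcal O(1/t)\\&\ge Q_t-Q_{t-1}+\tfrac1{24}D_t^2-\mathcal O(1/t).\end{aligned}$$

The second move changes $F$ by at least $-(S_t-S_{t-1})$. For large $T_0$, both $\varepsilon^2$ and $(X_t-X_{t-1})^2$ are at most $1/t$. By (6) and $F_{XX}\le1$, the third move therefore changes $F$ by at least $\varepsilon v_tF_X(t)-\mathcal O(1/t)$. Also by (6), $\frac14v^2$ changes by $-v_t^2/(2t)-\varepsilon v_tF_X(t)+\mathcal O(1/t)$.

Adding these estimates and taking $C$ large gives $H_t-H_{t-1}\ge D_t^2/24-2H_t/t$. Equivalently,

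$$(t+1)(t+2)H_t\ \ge\ t(t+1)\big(H_{t-1}+D_t^2/24\big). \tag{10}$$

*Step 4: the energy grows.* We show by induction that $H_T\ge\sqrt\tau$ for $T=100^iT_0\le T_*$, where $\tau=\varepsilon T$. For $i=0$ this follows from $H_{T_0}\ge X_{T_0}\ge\tau_0^2/3$.

Assume the claim for some $T<T_*$ and consider the window $T\le t\le100T$. There, by (10),

$$\tfrac14v_t^2+|X_t|=H_t+\mathcal O(\tau^{1/4})=\Omega(\sqrt\tau).$$

Moreover, $q_1=1-o(1)$ when $X_t\ge7\tau^{1/4}$, and $q_2=1-o(1)$ when $X_t\le-7\tau^{1/4}$.

Call $|X|\le8\tau^{1/4}$ the *strip*. A maximal run of steps outside it is a *right* or *left excursion*, according as $X>0$ or $X<0$. The *duration* of a run is $\varepsilon$ times its number of steps.

In the strip $|v_t|=\Omega(\tau^{1/4})$, and always $|v_t-v_{t-1}|\le3\varepsilon$. So each visit to the strip is a monotone crossing of duration $\mathcal O(1)$. Each complete excursion must reverse $v$, and so has duration $\Omega(\tau^{1/4})$. Hence

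$$\text{only }o(T)\text{ steps of the window lie in the strip.} \tag{11}$$

Suppose that $H_{100T}<10\sqrt\tau$. Then (10) gives $|v_t|=\mathcal O(\tau^{1/4})$ and $\sum D_t^2=\mathcal O(\sqrt\tau)$ on the window. Outside the strip, (6) becomes

$$v_t-v_{t-1}=-(2+o(1))\,\varepsilon\operatorname{sign}X_t.$$

Thus every excursion has duration $\mathcal O(\tau^{1/4})$. A complete excursion with initial speed $|v|$ has duration and final speed both equal to $(1+o(1))|v|$. A crossing changes the speed by $\mathcal O(1)$, so consecutive complete excursions have durations in ratio $1+o(1)$. Right excursions therefore fill a fraction $\frac12+o(1)$ of the window.

Apart from at most two, each right excursion follows a complete left excursion and a crossing. By (9), it begins with

$$W\le4\cdot0.95^{\Omega(\tau^{1/4})/\varepsilon}\,2^{\mathcal O(1)/\varepsilon}\le0.1.$$

If $W$ exceeds $0.1$ during this excursion, then at the first such step (9) gives $3D_{t+1}+D_t=W_{t+1}-W_t\ge\frac1{30}$. Since $\sum D_t^2=\mathcal O(\sqrt\tau)$, this happens in only $\mathcal O(\sqrt\tau)$ excursions, of total duration $\mathcal O(\tau^{3/4})=o(\tau)$. In the remaining right excursions $W\le0.1$ throughout.

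Let $\widehat W=\min(W,\frac1{60})$. By (9), every step multiplies $\widehat W$ by at least $\frac34$. A remaining right excursion of $\ell$ steps multiplies it by at least $(\frac32)^{\ell-\mathcal O(1)}$. By (8), $\log\widehat W_T\ge-5T$. Since $\frac{99}2\log\frac98>5.8$, we obtain

$$\log\widehat W_{100T}\ \ge\ -5T+99T\big(\tfrac12\log\tfrac32+\tfrac12\log\tfrac34-o(1)\big)>0.$$

This contradicts $\widehat W\le\frac1{60}$ and completes the induction. In particular, (11) holds in every window.

*Step 5: a violated constraint.* We have $q_0=o(1)$ up to time $T_0$, and afterwards outside the strips. Summing (11) over the windows that begin by time $t$ gives $\sum_{j<t}q_0(j)\le t/12$ for all $1\le t\le T_*$, once $N$ is large.

The coefficients of the $g_j$ inside the parentheses in (5) are at most $2t$ and add up to $t(t+1)/2$. The $\omega$-component of $g_j$ has inner product $\frac\delta2(3q_0(j)-1)$ with $b'$. Therefore

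$$\langle b',\omega_t-\omega_{t-1}\rangle\le\frac\delta{t+1}\Big(6t\cdot\frac t{12}-\frac{t(t+1)}2\Big)<0.$$

Since $\omega_0=0$, it follows that $\langle b',\omega_t\rangle<0$ for $1\le t\le T_*$. The four distinct columns of type 0 sum to $(0,0,4\delta b',0)$, so one of them has negative inner product with $w_t$. ∎

## References

[1] C. Baesens. Slow sweep through a period-doubling cascade: delayed bifurcations and renormalisation. *Physica D*, 53:319–375, 1991.

[2] N. Bansal and A. Gupta. Potential-function proofs for first-order methods. arXiv:1712.04581, 2017.

[3] H. D. Block. The perceptron: A model for brain functioning. *Reviews of Modern Physics*, 34:123–135, 1962.

[4] Z. Ji, N. Srebro, and M. Telgarsky. Fast margin maximization via dual acceleration. In *Proceedings of ICML*, 2021. arXiv:2107.00595.

[5] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

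[6] Y. Nesterov. Excessive gap technique in nonsmooth convex minimization. *SIAM J. Optim.*, 16(1):235–249, 2005.

[7] A. B. J. Novikoff. On convergence proofs on perceptrons. In *Proceedings of the Symposium on the Mathematical Theory of Automata*, volume XII, pages 615–622, 1962.

[8] A. Ramdas and J. Peña. Margins, kernels and non-linear smoothed perceptrons. In *Proceedings of ICML*, PMLR 32(1):244–252, 2014. arXiv:1505.04123.

[9] F. Rosenblatt. The perceptron: A probabilistic model for information storage and organization in the brain. *Psychological Review*, 65(6):386–408, 1958.

[10] N. Soheili and J. Peña. A smooth perceptron algorithm. Working paper, Carnegie Mellon University, version of September 22, 2011.

[11] G. Wang, R. Hanashiro, E. Guha, and J. Abernethy. On accelerated perceptrons and beyond. arXiv:2210.09371, 2022.
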